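# On the Orthonormal Basis Selected by the NIC Algorithm for Stationary Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The NIC algorithm is known to become orthonormal when it reaches the principal subspace. We ask which orthonormal basis it selects. We consider stationary data whose power spectrum is positive and analytic, with a unique, nondegenerate maximum, and we allow any fixed leakage factor in (0, 1). For the infinite Toeplitz covariance and any $p$ linearly independent initial filters with analytic frequency responses, the weights at iteration $k$ approach a self-similar profile multiplied by a rotation $\exp(\Omega\log k)$. If $p\ge3$, then $\Omega\ne0$, so the basis never settles. For "regular" starts, which include the standard start in sufficiently strong white noise, $\Omega$ is an explicit matrix depending only on $p$. For regular starts, odd $p$, and large $n\times n$ circulant covariances, the algorithm converges, and its limit contains the rotation $\exp(2\Omega\log n)$.**

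## I. Introduction

The "novel information criterion" (NIC) algorithm of Miao and Hua [2] computes a principal subspace by adding leakage to the PAST iteration [3]. The purpose of the leakage is to produce an orthonormal basis without an orthonormalization step. Convergence for vanishing step size is treated in [2] and [4]. For a fixed leakage factor, Hua and Chen [1] proved that the singular values of the weight matrix tend to one, provided that its range tends to the principal subspace.

After a change of variables, the iteration is the scaled gradient descent used in matrix factorization. In that setting, Li *et al.* [5] bound the limiting orthonormality error by a quantity proportional to the step size. Jedra and Shah [6] prove global linear convergence for one column, with step 1/2 and a random start.

These results concern the range and the singular values of the weight matrix. They leave its unitary factor undetermined, although that factor decides what each output channel contains. If the initial matrix lies in the principal subspace, the limit is its polar factor, as in Newton's polar iteration [7]. For other starts, we know of no description.

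In this paper, we describe the unitary factor for stationary data with a positive analytic spectrum and a single nondegenerate highest peak. We first show that, in infinite dimension, a basis of three or more columns rotates forever, uniformly in the logarithm of time. We then show that, for regular starts and odd rank, this rotation determines the limit of the algorithm for large circulant covariances.

The rotation is a geometric phase in the sense of Wilczek and Zee [8]. The difficulty is that the NIC subspaces, unlike those of the power method, have no closed form, because they depend on the rotating basis itself.

## II. NIC Algorithm and the Basis Problem

Fix $0<\alpha<1$. For a covariance $C$ and a weight matrix with $p$ columns, the batch NIC algorithm is

$$W_{k+1}=(1-\alpha)W_k+\alpha CW_kM_k^{-1},\qquad M_k=W_k^HCW_k. \tag{1}$$

Write $G_k=W_k^HW_k$. Scaling $C$ does not change the iterates.

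For stationary data with power spectrum $S$, let $w_k(\omega)$ be the row of the $p$ frequency responses. Then (1) reads

$$w_{k+1}=w_k\big((1-\alpha)I+\alpha SM_k^{-1}\big),\qquad M_k=\int S\,w_k^Hw_k\,d\mu. \tag{2}$$

We use two measures $\mu$.

- In the *Toeplitz case*, $d\mu=d\omega/2\pi$ and $C$ is doubly infinite.
- In the *circulant case*, $\mu$ gives mass $1/n$ to each $\omega_j=2\pi j/n$, $-n/2<j\le n/2$. The matrix $X_k$ with rows $n^{-1/2}w_k(\omega_j)$ is $W_k$ in the Fourier eigenbasis.

We assume the following.

a) $S$ is positive, $2\pi$-periodic and real analytic. It attains its maximum $S(0)=1$ only at $\omega=0$ modulo $2\pi$, and $S''(0)<0$.

b) The entries of $w_0$ are linearly independent, $2\pi$-periodic, complex-valued real analytic functions.

Any linearly independent FIR filters satisfy b). The *standard start*, consisting of $p$ adjacent columns of the identity, is $w_0=(1,e^{i\omega},\dots,e^{i(p-1)\omega})$. We put $\eta=\alpha|S''(0)|$.

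*Problem:* How does the basis $w_k$, as opposed to its span, behave as $k\to\infty$?

For integers $0\le\nu_1<\dots<\nu_p$, let $\phi(x)$ be the row obtained from $(x^{\nu_1},\dots,x^{\nu_p})$ by Gram–Schmidt orthonormalization with weight $e^{-x^2}$. Then $x\phi'=\phi J$ for a real upper triangular matrix $J$. Define

$$\Omega=\tfrac14(J^T-J),\qquad L=\int\tfrac{x^2}{2}\,\phi^T\phi\,e^{-x^2}dx=\tfrac14(I+J+J^T). \tag{3}$$

The last equality follows by integration by parts. The matrix $t^\Omega=\exp(\Omega\log t)$ is orthogonal.

*Theorem 1:* In the Toeplitz case, under a) and b), there are integers $\nu_1<\dots<\nu_p$ and a unitary matrix $Q$ such that, in $L^2(-\pi,\pi)$,

$$w_k(\omega)=\sqrt{2\pi}\,(\eta k)^{1/4}e^{-\eta k\omega^2/2}\,\phi(\sqrt{\eta k}\,\omega)\,k^\Omega Q+o(1). \tag{4}$$

Moreover, $\|G_k-I\|\le k^{-2+o(1)}$, and the output covariance satisfies

$$\alpha k(I-M_k)=Q^Hk^{-\Omega}Lk^{\Omega}Q+o(1). \tag{5}$$

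If $p\ge3$, then $\Omega\neq0$ and $k(I-M_k)$ has no limit.

Call the start *regular*, for the given $S$ and $\alpha$, if $(\nu_i)=(0,1,\dots,p-1)$. Then $\phi$ consists of the orthonormal Hermite polynomials $h_0,\dots,h_{p-1}$. The only nonzero entries of $\Omega$, indexed by degree, are

$$\Omega_{j,j-2}=-\Omega_{j-2,j}=\tfrac14\sqrt{j(j-1)}.$$

This matrix is a truncated generator of dilations. Srednicki [9] related the eigenvalues of such truncations to the zeros of Mellin transforms of Hermite functions, studied by Bump and Ng [10].

*Theorem 2:* Let $S_0$ satisfy a), and let $S=(S_0+\sigma^2)/(1+\sigma^2)$. The standard start is regular for all $\sigma\ge\sigma_0(S_0,\alpha,p)$.

*Theorem 3:* Assume a) and b). Let $p=2a+1$, let the start be regular, and let $Q$ be as in (4). For all large $n$, the circulant iteration converges to an orthonormal basis of the principal subspace. The rows $|j|\le a$ of $X_\infty$ form a unitary matrix

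$$Z_n=Y\Big(\frac{n^2}{4\pi^2\eta}\Big)^{\Omega}Q+o(1)\qquad(n\to\infty), \tag{6}$$

where $Y$ is a real orthogonal matrix depending only on $p$.

For example, take $p=3$ and a regular start. The nonzero eigenvalues of $\Omega$ are $\pm i\sqrt2/4$. Asymptotically, the computed basis turns through a right angle whenever $n$ is multiplied by $e^{\pi/\sqrt2}\approx9.2$. This factor depends on neither $S$ nor $\alpha$.

## III. Rotation of the Basis

Matrix norms are operator norms, and $c$ denotes positive constants that may change from line to line. The first lemma gives orthonormality without assuming that the subspace converges. Put

$$d_k=\max(\|G_k\|,\|G_k^{-1}\|)-1\ge\|G_k-I\|,\qquad f_k=\log\frac{\det M_k}{\det G_k}.$$

*Lemma 1:* Let $C$ be a Hilbert space operator with $\kappa^{-1}I\le C\le I$, and let $W_0$ have full column rank. Then $f_k\le0$ is nondecreasing, $M_k$ has a positive definite limit, and, with $b=2\alpha(1-\alpha)$,

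$$d_{k+1}\le(1-b)d_k+c\|(I-C)W_k\|^2,\qquad \sum_kd_k\le c\,(d_0+f_\infty-f_0). \tag{7}$$

The constants depend only on $\alpha$, $\kappa$ and an upper bound for $d_0$.

*Proof:* We drop the index $k$. Write $CWM^{-1}=WG^{-1}+R$, so that $W^HR=0$. With $H=R^HR$ and $B=(1-\alpha)I+\alpha G^{-1}$,

$$W_+=WB+\alpha R,\qquad G_+=(1-\alpha)^2G+bI+\alpha^2G^{-1}+\alpha^2H.$$

As in [1, Lemma 1], the inequality $G_+\ge bI$ bounds $CWM^{-1}$, and then (1) bounds $W$.

The formula for $G_+$ gives

$$\big((1-b)(1+d)^{-1}+b\big)I\le G_+\le\big(1+(1-b)d+\|H\|\big)I.$$

By convexity of $1/x$, it follows that $d_+\le(1-b)d+\|H\|$. Since $R$ is an orthogonal projection of $-(I-C)WM^{-1}$, we obtain the first part of (7).

Put $T=\alpha B^{-1}$ and $\widehat W=W_+B^{-1}=W+RT$. We have $W^HC\widehat W=M(I+HT)$. The Cauchy–Schwarz inequality in the inner product defined by $C$ gives

$$\det(\widehat W^HC\widehat W)\ge\det M\,\det(I+HT)^2.$$

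Since $TG^{-1}T\le T$, we also have

$$\det(\widehat W^H\widehat W)=\det G\,\det(I+HTG^{-1}T)\le\det G\,\det(I+HT).$$

Thus $f_+-f\ge\log\det(I+HT)\ge c\|H\|$, which proves the second part of (7). Finally, $W^HCR=MH$ gives $M_+-M=O(d+\|H\|)$, and these increments are summable. ■

For the rest of this section, we are in the Toeplitz case.

*Lemma 2:* $M_k\to I$.

*Proof:* By Lemma 1, $M_\infty\le I$. Suppose that its smallest eigenvalue is $m<1$. Split $w_k=(y_k,z_k)$ along that eigenspace and its orthogonal complement, which may be trivial.

The matrices $A_k(s)=(1-\alpha)I+\alpha sM_k^{-1}$ converge to a block diagonal matrix with first block $(1-\alpha+\alpha s/m)I$. On a complex neighborhood of $[\min S,1]$, this scalar exceeds the norm of the second block in modulus, by a uniform factor. For large $k$, the usual graph transform

$$\Xi_k=(A_{k,22}\Xi_{k+1}-A_{k,21})(A_{k,11}-A_{k,12}\Xi_{k+1})^{-1}$$

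is therefore a uniform contraction of the unit ball. Iterating backward gives a solution $\Xi_k(s)$ that is analytic in $s$ and tends uniformly to zero.

The analytic function $\zeta_k=y_k-z_k\Xi_k(S)$ satisfies

$$\zeta_{k+1}=\zeta_k\big(A_{k,11}-A_{k,12}\Xi_{k+1}\big).$$

For large $k$, this multiplier is uniformly expanding on an interval around $\omega=0$. Since $\zeta_k$ is bounded in $L^2$, it vanishes on that interval, and hence everywhere. Thus $y_k\to0$ in $L^2$, contradicting $G_k\to I$. ■

We now choose coordinates near the peak. Put $q=1-\alpha+\alpha S$, and define the analytic coordinate $\xi=\sqrt\eta\,\omega+O(\omega^2)$ by $q=e^{-\xi^2/2}$. Put

$$u_k(\xi)=\Big(\frac{\omega'(\xi)}{2\pi}\Big)^{1/2}q^{-k}w_k,\qquad F_k=\alpha(M_k^{-1}-I),\qquad E_k=\int(1-q)w_k^Hw_k\,d\mu.$$

Fix a small $\rho\le1$ such that $u_0$ is analytic on the disk $|\xi|\le\rho$, and $q\le e^{-\rho^2/2}$ off the *arc* $-\rho\le\xi\le\rho$. From (2) and $E_k=\alpha(G_k-M_k)$,

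$$u_{k+1}=u_k(I+\chi F_k),\qquad F_k=E_k+O(\|E_k\|^2+d_k). \tag{8}$$

Here $\chi=S/q=\big(1-(1-\alpha)e^{\xi^2/2}\big)/\alpha=1+O(\xi^2)$, and $0<\chi\le1$ for real $\omega$. With $\ell_k=\sum_{j<k}\|F_j\|$, it follows that

$$|w_k|\le cq^ke^{\ell_k}\quad(\omega\text{ real}),\qquad |u_k|\le ce^{(1+cr^2)\ell_k}\quad(|\xi|\le r\le\rho). \tag{9}$$

By Lemma 2, $\ell_k=o(k)$, so all integrals off the arc are exponentially small. On the real line, we extend $u_k$ by zero outside the arc. For a row of functions $g$, define

$$\|g\|_m^2=\sup_{|v|=1}\int_{\mathbb R}|g(\xi)v|^2e^{-m\xi^2}d\xi.$$

For polynomials, we also use the norm $\|\sum c_jx^j\|_*^2=\sum j!\,|c_j|^2$.

*Lemma 3:* If $P$ is a polynomial of degree less than $N$, and $\lambda\ge1$, then

$$m\|\xi P\|_m^2\le(2N-1)\|P\|_m^2,\qquad \|P\|_m^2\le\lambda N(2\lambda^2-1)^N\|P\|_{\lambda^2m}^2. \tag{10}$$

Also, the weighted norm $\|P\|_1$ and the norm $\|P\|_*$ agree within a factor $e^{O(N)}$.

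*Proof:* Rescale to the weight $e^{-x^2}$. The first inequality holds because $x^2\le x^2-d^2/dx^2$, and the latter operator has eigenvalue $2j+1$ on $h_je^{-x^2/2}$.

The Hermite multiplication formula is

$$h_j(\lambda x)=\sum_i\frac{\lambda^{j-2i}(\lambda^2-1)^i}{2^i\,i!}\sqrt{\frac{j!}{(j-2i)!}}\;h_{j-2i}(x).$$

Since $\binom{2i}{i}\le4^i$, the squared coefficients sum to at most $(2\lambda^2-1)^j$. The Cauchy–Schwarz inequality gives the second part of (10).

Finally, $\|P'\|_1\le\sqrt{2N}\|P\|_1$ and $|P(0)|\le\sqrt N\|P\|_1$ give $\|P\|_*^2\le Ne^{2N}\|P\|_1^2$. The reverse comparison follows from $\|x^j\|_1^2\le2\,j!$. ■

The next lemma is the main estimate. It limits the degree that the nonlinear feedback can build up near the peak.

*Lemma 4:* We have $k\|F_k\|=o(\log k)$, $d_k\le k^{-2+o(1)}$ and $\|\xi^2u_k\|_k\le k^{-1+o(1)}$. A Taylor polynomial of $u_k$ of degree $o(\log k)$ lies within $k^{-4}$ of $u_k$ in the norm $\|\cdot\|_k$.

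*Proof:* Write $\tau=\log k$ and $g_k=\ell_k+\tau$. Let $[u]_N$ be the Taylor polynomial of degree less than $N$.

Suppose that $|u_k|\le e^\Gamma$ on the disk $|\xi|\le r\le\rho$. The quantity $2e^\Gamma(2|\xi|/r)^N$ bounds the Taylor remainder for $|\xi|\le r/2$, and it bounds $[u_k]_N$ itself for $|\xi|>r/2$. Integrating and using (9), we get, for $k/2\le m\le k$,

$$\|u_k-[u_k]_N\|_m\le ce^\Gamma\Big(\frac{8N}{kr^2}\Big)^{N/2}+ce^{\ell_k-kr^2/16}. \tag{11}$$

Call $N\le k$ *admissible* if the left side is at most $k^{-4}$ for all these $m$. Since $1-q\le\xi^2/2$, the first part of (10) gives $k\|E_k\|\le(1+d_k)N$ for admissible $N$ and large $k$. We improve the admissible degree in three steps.

*Step 1)* Take $r=\rho$ and $\Gamma=cg_k$. Because $g_k=o(k)$, the degree $\lceil\varepsilon g_k\rceil$ is eventually admissible for every $\varepsilon>0$. Hence $g_{k+1}\le(1+o(1/k))g_k+O(d_k)$, and so $g_k=k^{o(1)}$.

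By (9), the region $1-q\ge k^{-1+\varepsilon}$ now contributes less than any power of $k$ to our integrals. Thus $\|(1-S)w_k\|_{L^2}$ and $\|\xi^2u_k\|_k$ are at most $k^{-1+o(1)}$. From (7) and (8),

$$d_k+\|F_k-E_k\|\le k^{-2+o(1)},\qquad k\|F_k\|\le N+1\quad\text{for admissible }N. \tag{12}$$

*Step 2)* Take $r=1/\tau$ and $\Gamma=(1+c\tau^{-2})\ell_k+c$. The degree

$$N_k=\Big\lceil\frac{2\Gamma+10\tau}{\tau-\log(8g_k^3)}\Big\rceil=\frac{2\ell_k}{\tau}\Big(1+O\Big(\frac{\log g_k}{\tau}\Big)\Big)+O(1) \tag{13}$$

is eventually at most $g_k$, so it is admissible by (11). Then (12) gives $g_{k+1}\le(1+c/(k\tau))g_k$, whence $\log g_k=O(\log\tau)$. Substituting this into (13), we obtain

$$\ell_{k+1}\le\Big(1+\frac2{k\tau}+\frac{c\log\tau}{k\tau^2}\Big)\ell_k+\frac ck.$$

Since $\sum\log\tau/(k\tau^2)<\infty$, it follows that $\ell_k=O(\tau^2)$. Therefore

$$K=\limsup_{k\to\infty}k\|F_k\|/\tau$$

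is finite. Summing gives $\ell_k\le(K/2+o(1))\tau^2$, so $N_k\le(K+o(1))\tau$. It remains to prove that $K=0$.

*Step 3)* Suppose that $K>0$. Put $\Delta=\min(1/2,1/(2K))$, and define $\gamma\in(0,1)$ and $\varepsilon$ by

$$\tfrac12\log(2e^\Delta-1)=(1-\gamma)\Delta,\qquad 2\varepsilon=K\Delta\gamma.$$

Let $m<m'$ be consecutive terms of the sequence $\lceil e^{i\Delta}\rceil$, and let $\Phi(\xi)$ be the ordered product $\prod_{m\le j<m'}(I+\chi F_j)$. The norms $\|F_j\|$ in this product sum to at most $(K\Delta+o(1))\log m$. Hence

$$\|\Phi(\xi)-\Phi(0)\|\le|\xi|^2m^{K\Delta+o(1)}, \tag{14}$$

both on the arc and on the disk $|\xi|\le m^{-\varepsilon}$.

We have $u_m\Phi(0)=u_{m'}-u_m(\Phi-\Phi(0))$. In the norm $\|\cdot\|_m$, the entries of $u_m$ are asymptotically orthonormal. The last term has norm at most $m^{-1+K\Delta+o(1)}=o(1)$. Applying the second part of (10) to $[u_{m'}]_{N_{m'}}$ therefore gives

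$$\|\Phi(0)\|\le m^{K\Delta(1-\gamma)+o(1)}.$$

By (14), the same bound holds for $\Phi(\xi)$ on $|\xi|\le m^{-\varepsilon}$.

Multiply these bounds over all windows $[m,m')$ preceding $k$. The last, incomplete window contributes $e^{O(\tau)}$. We may thus use (11) with

$$r=k^{-\varepsilon},\qquad\Gamma=\big(K(1-\gamma)/2+o(1)\big)\tau^2.$$

Consequently, $\lceil K'\tau\rceil$ is eventually admissible whenever $K'>K(1-\gamma)/(1-K\Delta\gamma)$. This threshold is smaller than $K$, which contradicts (12). ■

We can now identify the profile. The selection of a dominant mode below follows a classical pattern for perturbed difference equations [11] and for parabolic equations in self-similar variables [12].

*Proof of Theorem 1:* Put $P_k(x)=k^{-1/4}[u_k]_{N_k}(x/\sqrt k)$. Let $D_k$ be the dilation $x^j\mapsto(k/(k+1))^{j/2+1/4}x^j$. By (8) and Lemma 4,

$$P_{k+1}=D_kP_k(I+F_k)+O(k^{-2+o(1)}), \tag{15}$$

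$$\int P_k^HP_ke^{-x^2}dx=I+O(k^{-2+o(1)}),\qquad\int\tfrac{x^2}2P_k^HP_ke^{-x^2}dx=kF_k+O(k^{-1+o(1)}). \tag{16}$$

All degrees are $o(\log k)$. By Lemma 3, passing between $\|\cdot\|_1$ and $\|\cdot\|_*$ costs only a factor $k^{o(1)}$, so (15) holds in both norms.

Use the inner product of $\|\cdot\|_*$, in which monomials are orthogonal. Let $\Theta_k$ be the exterior product of the entries of $P_k$. Its norm is $k^{o(1)}$. By (15), one iteration multiplies its component of total degree $s$ by the positive number

$$\det(I+F_k)\,\big(k/(k+1)\big)^{s/2+p/4},$$

up to an overall error of norm at most $k^{-2+o(1)}\|\Theta_k\|$.

Let $\beta_k$ be the fraction of $\|\Theta_k\|^2$ in total degrees at most $s$. Beyond an index $k_0>9$ that is independent of $s$,

$$\beta_{k+1}\ge\beta_k+\frac{\beta_k(1-\beta_k)}{k+1}-k^{-3/2}.$$

Thus $\beta_k-\sum_{j\ge k}j^{-3/2}$ is nondecreasing, and $\beta_k$ tends to 0 or 1. In the first case, $\beta_k\le3k^{-1/2}$ for all $k\ge k_0$. In the second, $1-\beta_k=O(k^{-1/2})$. The second case occurs for large $s$, because then $\beta_{k_0}=1$.

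Take the least $s$ for which it occurs. The components of all other degrees have total relative norm $O(k^{-1/4})$. The direction of the degree-$s$ component changes by $O(k^{-3/2})$ per iteration. Hence $\Theta_k/\|\Theta_k\|=\Theta+O(k^{-1/4})$ for a unit vector $\Theta$ of degree $s$.

Decomposable unit $p$-vectors form a closed set, and the distance between two of them bounds the gap between their subspaces. So $\Theta$ represents a subspace within $O(k^{-1/4})$ of the span of $P_k$. Since $\Theta$ is homogeneous, this subspace is invariant under dilations. It is therefore spanned by monomials $x^{\nu_1},\dots,x^{\nu_p}$.

Write the part of $P_k$ consisting of these monomials as $\phi Q_k$. The rest of $P_k$ has norm at most $k^{-1/4+o(1)}$. By (10) and (16),

$$Q_k^HQ_k=I+O(k^{-1/5}),\qquad kF_k=Q_k^HLQ_k+O(k^{-1/5}).$$

Keeping only these monomials in (15), and using $L-J/2-I/4=\Omega$, we obtain

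$$Q_{k+1}=(I+\Omega/k)Q_k+O(k^{-6/5}).$$

Hence $k^{-\Omega}Q_k$ converges to a unitary matrix $Q$. This proves (5). Returning from $\xi$ to $\omega$ gives (4).

Finally, suppose that (5) has a limit. The almost periodic function $e^{-t\Omega}Le^{t\Omega}$ is then constant, so $\Omega$ commutes with $L$. By (3), the triangular matrix $J$ is normal, and hence diagonal. This makes the monomials $x^{\nu_i}$ mutually orthogonal for the weight $e^{-x^2}$. For $p\ge3$ that is impossible, because two of the exponents have the same parity. ■

## IV. Regular Starts and Finite Dimensions

From now on, $\phi=(h_0,\dots,h_{p-1})$ and $\rho=\rho_0\sqrt\eta$. In the circulant case, (2) still defines $w_k$ at every $\omega$, and (8) remains valid. Put $\theta_k=2\pi\sqrt{\eta k}/n$ in that case, and $\theta_k=0$ in the Toeplitz case.

Let $\langle g\rangle_\theta=\theta\sum_{j\in\mathbb Z}g(\theta j)e^{-\theta^2j^2}$, interpreted as an integral at $\theta=0$. Define

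$$\mathcal G(\theta)=\langle\phi^T\phi\rangle_\theta,\qquad\mathcal L(\theta)=\langle x^2\phi^T\phi/2\rangle_\theta,\qquad\Omega(\theta)=\mathcal G^{-1}\mathcal L-J/2-I/4.$$

On bounded intervals, $\mathcal G$ is uniformly positive definite, $\Omega(\theta)=\Omega+O(\theta)$, and $\theta\Omega'(\theta)$ is bounded.

Let $U_k(x)=k^{-1/4}u_k(x/\sqrt k)$ and $v(x)=(1,x,\dots,x^{p-1})$. Write $[U_k]_p=vA_k=\phi Q_k$. When $A_k$ is invertible, define

$$U_k=(v+R_k)A_k,\qquad\varepsilon_k=\sup_{x\in\mathbb C,\ |x|\le\rho\sqrt k}\frac{|R_k(x)|}{|x|^p},\qquad e_k=\varepsilon_k+(\eta k)^{-1/2}.$$

Call iteration $k$ *$\delta$-good* if $A_k$ is invertible, $e_k\le\delta$, $d_k\le k^{-3/2}$, and $|w_k|\le e^{-\rho^2k/4}$ off the arc.

*Lemma 5:* Fix $T\ge0$, and then a sufficiently small $\rho_0$. If iteration $k_0$ is $\delta$-good and $\delta$ is small enough, then every $k\ge k_0$ with $\theta_k\le T$ is $c\delta(k_0/k)^{1/3}$-good, and

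$$Q_{k+1}=\big(I+\Omega(\theta_k)/k\big)Q_k+O(e_k/k). \tag{17}$$

The constants and thresholds are uniform in $n$, and also in $\sigma$ for the spectra of Theorem 2. For a regular start in the Toeplitz case, every sufficiently late iteration is $\delta$-good.

*Proof:* Uniformity in $\sigma$ follows because $\xi/\sqrt\eta=\omega+O(\omega^2)$ near zero and $1-q=O(\eta)$ everywhere, both uniformly in $\sigma$.

Consider a good iteration $k$. On the arc, $k(1-q)=x^2/2+O(x^4/k)$. In the circulant case, the sample points in the variable $x$ and their weights are $\theta_kj$ and $\theta_k$, each with relative error $O(\theta_k|j|/\sqrt{\eta k})$. Inserting $U_k=(v+R_k)A_k$ and the bound off the arc, we obtain in both cases

$$G_k=Q_k^H\big(\mathcal G(\theta_k)+O(e_k)\big)Q_k+O(e_k).$$

The same formula holds with $kE_k$ and $\mathcal L$ in place of $G_k$ and $\mathcal G$. Consequently,

$$Q_kQ_k^H=\mathcal G(\theta_k)^{-1}+O(e_k),\qquad kF_k=Q_k^H\mathcal L(\theta_k)Q_k+O(e_k). \tag{18}$$

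The same substitution gives $\|(1-S)w_k\|_{L^2(\mu)}=O(1/k)$. For small $\delta$, the norms of $A_k$, $A_k^{-1}$ and $kF_k$ are bounded in terms of $p$ and $T$ alone.

Put $\lambda=\sqrt{1+1/k}$ and $\Lambda=\operatorname{diag}(\lambda^{-j-1/2})_{0\le j<p}$. By (8),

$$U_{k+1}(x)=\lambda^{-1/2}U_k(x/\lambda)(I+\chi F_k),\qquad\chi=\chi(x/\sqrt{k+1}).$$

Separating the terms of degree less than $p$ gives

$$A_{k+1}=\Lambda A_k(I+F_k)+O(k^{-2}),$$

$$R_{k+1}(x)=\lambda^{-1/2}R_k(x/\lambda)\,A_k(I+\chi F_k)A_{k+1}^{-1}+O(k^{-3/2}|x|^p).$$

The first equation and (18) prove (17). In the second, the matrix multiplying $R_k$ on the right is $\Lambda^{-1}+O(\rho^2/k+k^{-2})$, with a constant independent of $\rho$. Since $\lambda^{-p-1/2}\|\Lambda^{-1}\|=\lambda^{-1}$, a small $\rho_0$ ensures

$$\varepsilon_{k+1}\le\Big(1-\frac1{3k}\Big)\varepsilon_k+ck^{-3/2}. \tag{19}$$

Small $\delta$ makes both $k$ and $\rho^2k$ large. Hence (7) gives $d_{k+1}\le(k+1)^{-3/2}$, and off the arc

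$$|w_{k+1}|\le(e^{-\rho^2/2}+c/k)|w_k|\le e^{-\rho^2/4}|w_k|.$$

Induction with (19) proves the first assertion.

For a regular start, the proof of Theorem 1 supplies the same bounds on $A_k^{\pm1}$ and $kF_k$ for large $k$. Thus (19) holds, and $\varepsilon_k\to0$. The other conditions follow from Lemma 4 and (9). ■

*Proof of Theorem 2:* As $\sigma\to\infty$, we have $\eta\to0$. Since $d_0=0$, (7) and (8) give $d_k=O(\eta^2)$ and $F_k=O(\eta)$ for all $k$. Also, $\chi=1+O(\eta)$ on the disk $|\xi|\le\rho$ and for real $\omega$.

Fix a large $t$, and put $k_0=\lceil t/\eta\rceil$. As $\eta\to0$,

$$\prod_{j<k_0}(I+\chi F_j)=(I+o(1))\Phi,\qquad\Phi=\prod_{j<k_0}(I+F_j).$$

In the variable $y=\xi/\sqrt\eta$, the row $\eta^{1/4}u_0$ converges to an analytic row $\bar u(y)$. Its Wronskian at zero is a nonzero multiple of a Vandermonde determinant. Since

$$U_{k_0}(x)=t^{-1/4}\big(\bar u(x/\sqrt t)+o(1)\big)\Phi,$$

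we obtain $e_{k_0}\le ct^{-1/2}$ for small $\eta$, with $c$ independent of $t$.

The bound $G_{k_0}\le2I$ now bounds $A_{k_0}$, so $\|\Phi\|\le ct^{p/2}$. Therefore $|w_{k_0}|\le ct^{p/2}e^{-\rho_0^2t/2}$ off the arc. Taking $t$ large and then $\eta$ small makes iteration $k_0$ $\delta$-good. Lemma 5 with $T=0$ gives $e_k\to0$, so the start is regular. ■

*Proof of Theorem 3:* We follow the iteration until it resolves individual frequencies, and then show that the basis almost stops moving. Put $O_n=(n^2/4\pi^2\eta)^\Omega Q$.

*Step 1)* Since $(\Omega(\theta)-\Omega)/\theta$ is integrable at zero, the equation $\theta\Psi'=2\Omega(\theta)\Psi$ has a unique solution with $\Psi(\theta)-\theta^{2\Omega}\to0$ as $\theta\to0$. This solution is real and depends only on $p$. Both $\Psi$ and $\Psi^{-1}$ are bounded on every interval $(0,T]$.

Fix $T$, a small $\delta$, and a large $k_0$. As $n\to\infty$, the first $k_0$ circulant iterates tend to the Toeplitz iterates, by convergence of Riemann sums. So iteration $k_0$ is $\delta$-good for large $n$. Let $k_1$ be the last index with $\theta_k\le T$. Summing the errors in (17) gives

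$$\Psi(\theta_{k_1})^{-1}Q_{k_1}=\Psi(\theta_{k_0})^{-1}Q_{k_0}+O(\delta).$$

Note that $\theta_{k_0}^{-2\Omega}k_0^\Omega Q=O_n$. Letting $n\to\infty$, then $k_0\to\infty$, and then $\delta\to0$, we find that $Q_{k_1}=\Psi(T)O_n+o(1)$.

Since $e_{k_1}\to0$, row $j$ of $X_{k_1}O_n^H$ tends to

$$y_j=T^{1/2}e^{-T^2j^2/2}\phi(Tj)\Psi(T).$$

The Gaussian bound on the arc and the bound off it give convergence in the norm $\big(\sum(1+j^2)|\cdot|^2\big)^{1/2}$. In particular, $\sum y_j^Ty_j=I$. Lagrange interpolation at $-a,\dots,a$ now gives $|y_j|\le c|j|^{p-1}e^{-T^2(j^2-a^2)/2}$ for $|j|>a$. Therefore

$$0<\beta(T):=\sum_{|j|>a}j^2|y_j|^2\to0\qquad(T\to\infty).$$

*Step 2)* Fix a large $T$, and write $\beta=\beta(T)$. The estimates below hold for $n\ge n(T)$, with constants independent of $T$.

Put $s_j=1-S(\omega_j)$, $\Sigma=\operatorname{diag}(s_j)_{|j|\le a}$ and $\Sigma'=\operatorname{diag}(s_j)_{|j|>a}$. By a), $s_j$ is comparable to $j^2/n^2$, and $s_j-\|\Sigma\|\ge cs_j$ for $|j|>a$. The rows $|j|\le a$ thus correspond to the principal subspace. Let $V_k$ consist of these rows of $X_k$, and let $V_k'$ consist of the others. Put $z_k=\operatorname{tr}(V_k'^H\Sigma'V_k')$.

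Step 1 gives $z_{k_1}\le c\beta/n^2$, and Lemma 5 gives $d_{k_1}=O(n^{-3})$. Expanding $f_{k_1}$, and using monotonicity and eigenvalue interlacing, we obtain for $k\ge k_1$

$$-\operatorname{tr}\Sigma-c\beta/n^2\le f_k\le\log\det(I-\Sigma)\le-\operatorname{tr}\Sigma.$$

Lemma 1, started at $k_1$, yields $\sum_{k\ge k_1}d_k\le c\beta/n^2$.

By interlacing, each eigenvalue of $G_k^{-1}M_k$ is at most the corresponding eigenvalue of $I-\Sigma$. The lower bound on their product therefore gives

$$\|M_k^{-1}\|\le1+\|\Sigma\|+c\beta/n^2.$$

By (2), each row $|j|>a$ now contracts by a factor at most $1-cs_j$ per iteration. Hence $V_k'\to0$ and $\sum_{k\ge k_1}z_k\le c\beta$.

For the principal rows, (2) gives

$$V_{k+1}-V_k=\alpha\big[V_k(I-G_k)+(V_kV_k^H-I)\Sigma V_k+V_kV_k'^H\Sigma'V_k'\big]M_k^{-1}.$$

This is $O(d_k+z_k)$, because $\|V_kV_k^H-I\|\le d_k+\|V_k'\|^2$ and $\|\Sigma\|\,\|V_k'\|^2\le z_k$. Thus $V_k$ converges to a unitary matrix $Z_n$ within $c\beta$ of $V_{k_1}$.

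Let $Y_T$ have the rows $y_j$, $|j|\le a$. We have shown that

$$\limsup_{n\to\infty}\|Z_nO_n^H-Y_T\|\le c\beta(T).$$

It follows that $Y_T$ is Cauchy as $T\to\infty$. Its limit $Y$ is real orthogonal, depends only on $p$, and satisfies (6). ■

## V. Conclusions

Leakage makes the NIC weights orthonormal, but it does not bring their orientation to rest. Under a) and b), the Toeplitz iteration with $p\ge3$ rotates forever. For regular starts and odd $p$, this rotation is frozen into the limit of the large circulant problem.

We have not determined the exponents $\nu_i$ for every start, and we have proved regularity of the standard start only in sufficiently strong noise. Whether almost every FIR start is regular, and what replaces (6) for finite Toeplitz matrices, remain open.
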